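\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\p}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\fam}{\mathfrak{G}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\He}{{\rm He}}
\newcommand{\Pin}{P_{\rm init}}
\newcommand{\Pobs}{P_{\rm obs}}
\newcommand{\Ppred}{P_{\rm pred}}
\newcommand{\PD}{P_{\rm DCI}}
\newcommand{\Cobs}{C_{\rm obs}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact Data-Consistent Inversion from Inexact Copula Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-consistent inversion (DCI) updates an initial measure so that its push-forward matches an observed joint distribution, whereas iterative DCI (iDCI) matches the observed marginals. Butler, Jiang, Silva, Hakula and Wildey proved that an exact copula transformation turns the iDCI solution into the DCI solution. For approximate transformations, they reached this limit by assuming that the reference measures converge to it. We prove that exact copulas are not needed. Alternating iDCI with the ratio of two fitted checkerboard copulas, each having only two cells per axis and an adaptively chosen knot, recovers the DCI solution in Kullback--Leibler divergence. We assume only continuous observed marginals and a finite divergence of the observed from the predicted distribution. We characterize the families of coarse models with this property, and give a relaxed iteration with an $O(1/k)$ bound that tolerates sampling error. For regular parametric models, the iteration converges after damping, and without damping if the model is convex. The undamped Gaussian iteration can oscillate forever. Its damped version converges geometrically, and for two observables it recovers the DCI solution once cyclic shifts of the copula coordinates are allowed.
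\end{abstract}

\section{Introduction}

A stochastic inverse problem asks for a distribution of model parameters that reproduces an observed distribution of model outputs. Data-consistent inversion (DCI) solves it by re-weighting an initial measure with the ratio of the observed and predicted densities of a quantity-of-interest (QoI) map \cite{BJW18}. Joint densities are hard to estimate, so iterative DCI (iDCI) imposes low-dimensional push-forward constraints one at a time \cite{JBW26}. This is a form of iterative proportional fitting, whose convergence for finitely many constraints is studied in \cite{Csi75,Rus95,EL25,SE26}.

Butler, Jiang, Silva, Hakula and Wildey \cite{BJS26} connected the two methods. Their Theorem~3.5 states that re-weighting the iDCI solution by the ratio of the exact observed and predicted copula densities gives the DCI solution. That ratio is again a function of all the observables. In practice they therefore fit a copula model, re-weight by the fitted ratio, apply iDCI again, and repeat. They ask whether this copula-transformed iDCI (CT+iDCI) process converges. Their Corollary~4.1 gives convergence to the DCI solution provided that the log-densities of the successive reference measures converge uniformly and that the limit is the exactly transformed measure. Both hypotheses concern the output of the algorithm.

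Our aim is to prove recovery of the DCI solution from hypotheses on the input alone, using copula models that are misspecified at every stage. We establish the following.
\begin{itemize}
\item \emph{Exact recovery.} With greedily selected coarse copula models, CT+iDCI converges in Kullback--Leibler (KL) divergence. Its limit is the DCI solution for every problem if and only if the family of models separates copulas (Theorem~\ref{thm:main}). One fixed finite-dimensional family suffices, with no damping or clipping (Corollary~\ref{cor:checker}).
\item \emph{Rates.} A relaxed iteration satisfies an $O(1/k)$ oracle inequality that allows for an estimated observed copula, and this order cannot be improved in general (Theorem~\ref{thm:rate} and Section~\ref{subsec:sharp}).
\item \emph{Parametric models.} For regular models fitted by maximum likelihood, the damped iteration converges from every initial measure of finite divergence. Convex models need no damping (Theorem~\ref{thm:param}).
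\item \emph{Gaussian copulas.} The undamped iteration used in \cite{BJS26} can approach a cycle of period two (Theorem~\ref{thm:cycle}). The damped iteration converges geometrically to an explicit limit. With cyclic shifts it recovers the DCI solution for two observables, for every observed copula that has a density (Theorem~\ref{thm:gauss}).
\end{itemize}

Greedy multiplicative corrections go back to projection pursuit density approximation \cite{FSS84}, for which Huber \cite{Hub85} obtained weak convergence. They reappear in boosted density estimation \cite{GE18,CN19}, where convergence is derived from accurate density ratios or from a weak learning assumption on the iterates. General boosting theory covers restricted step sizes \cite{ZY05}. For minimum information copulas \cite{BW14}, convergent algorithms with finitely many constraints are known on a fixed grid \cite{KM25}; see also \cite{CDGS23} for a related discrete transport problem. Here the space is continuous, the step is dictated by the fitted copulas, and a projection onto the marginal constraints follows each step. Our proofs adapt Jones's subsequence argument for projection pursuit regression \cite{Jon87} and finish with a semicontinuity argument like that of \cite{Rus95}. Other borrowed ideas are credited where they are used.

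Section~\ref{sec:background} fixes notation and defines the iteration. Section~\ref{sec:criterion} proves a convergence criterion, which is applied to coarse models in Section~\ref{sec:coarse} and to parametric models in Section~\ref{sec:param}. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusions} discusses what remains open.

\section{Background on DCI and Copula-Transformed iDCI}\label{sec:background}

\subsection{Notation and Standing Assumption}

Let $\Pin$ be a probability measure on a measurable space $\Lambda$, and let $\phi=(\phi_1,\dots,\phi_d):\Lambda\to\R^d$, $d\ge2$, be a measurable QoI map. The predicted measure is $\Ppred=\Pin\circ\phi^{-1}$. The observed measure $\Pobs$ has marginals $P_{{\rm obs},i}$ with distribution functions $F_{{\rm obs},i}$. The following is assumed throughout.

\begin{assumption}\label{ass}
Each $F_{{\rm obs},i}$ is continuous, and $\KL(\Pobs\|\Ppred)<\infty$.
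\end{assumption}

The second condition is weaker than the predictability assumption of \cite{BJW18,BJS26}, which requires $d\Pobs/d\Ppred$ to be bounded. Joint Lebesgue densities need not exist.

We use Csisz\'ar's theorem \cite[Theorems 2.1 and 2.2]{Csi75}. Let $\K$ be a convex set of probability measures that is closed in total variation (TV), and suppose $\KL(\cdot\|R)$ is finite somewhere on $\K$. Then it has a unique minimizer $P_*$ on $\K$, the \emph{$I$-projection} of $R$, and
\begin{equation}\label{eq:csiszar}
\KL(Q\|R)\ge \KL(Q\|P_*)+\KL(P_*\|R),\qquad Q\in\K.
\end{equation}
We also use the Pinsker and data-processing inequalities, the Gibbs inequality $\int f\,dP\le\KL(P\|Q)+\log\int e^f\,dQ$, and the joint lower semicontinuity of $\KL$ under setwise convergence.

The feasible sets of iDCI and DCI are
\[
\p=\{P: P\circ\phi_i^{-1}=P_{{\rm obs},i},\ 1\le i\le d\},\qquad
\widetilde\p=\{P:P\circ\phi^{-1}=\Pobs\}.
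\]
As in \cite[Section 4.1]{BJS26}, $\mathcal T_{\rm iDCI}$ denotes $I$-projection onto $\p$, and $P^\infty=\mathcal T_{\rm iDCI}(\Pin)$ is the iDCI solution. The DCI solution is
\[
d\PD=\frac{d\Pobs}{d\Ppred}(\phi)\,d\Pin .
\]
It satisfies $\KL(\PD\|\Pin)=\KL(\Pobs\|\Ppred)$, so by data processing it is the $I$-projection of $\Pin$ onto $\widetilde\p$.

By a \emph{copula} we mean a probability measure on $[0,1]^d$ with uniform marginals. Put $U_{\rm obs}(y)=(F_{{\rm obs},i}(y_i))_{i\le d}$ and $U=U_{\rm obs}\circ\phi$. Then $\Cobs=\Pobs\circ U_{\rm obs}^{-1}$ is a copula, and so is $C_P=P\circ U^{-1}$ for every $P\in\p$. By Sklar's theorem \cite{Nel06},
\begin{equation}\label{eq:sklar}
\widetilde\p=\{P\in\p:C_P=\Cobs\}.
\end{equation}

\subsection{The CT+iDCI Iteration}\label{subsec:iteration}

A Borel function on $[0,1]^d$ is \emph{additive} if it has the form $\sum_ia_i(u_i)$ with real-valued integrable $a_i$. Its integral is then the same for all copulas. A Borel function $G$ is \emph{dominated} if $|G|$ is bounded by an additive function. Such a $G$ is uniformly integrable over the set of copulas, so $P\mapsto\int G\,dC_P$ is bounded on $\p$ and continuous under setwise convergence. A Borel function $H$ with values in $[-\infty,\infty)$ is \emph{admissible} if it is $\Cobs$-integrable and bounded above by an additive function. Copulas do not charge hyperplanes $\{u_i={\rm const}\}$, and formulas that are singular on such a hyperplane are given the value zero there.

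For admissible $H$ and $P\in\p$, define
\[
J_H(P)=\KL(P\|\Pin)-\int H\,dC_P\in(-\infty,\infty],\qquad
P[H]=\argmin_{P\in\p}J_H(P),\qquad C[H]=C_{P[H]} .
\]
Lemma~\ref{lem:basic} shows that $P[H]$ exists. It is the iDCI solution for the reference measure proportional to $e^{H(U)}\Pin$, whenever that measure is finite. Adding an additive function to $H$ does not change $P[H]$. The CT+iDCI iteration is
\begin{equation}\label{eq:iteration}
H_0=0,\qquad P_k=P[H_k],\qquad C_k=C[H_k],\qquad H_{k+1}=H_k+h_k,
\end{equation}
where $e^{h_k}$ is the ratio of a fitted density for $\Cobs$ to a fitted density for $C_k$. In particular $P_0=P^\infty$.

In \cite{BJS26} the iteration is written on reference measures, as $P^0_{k+1}\propto e^{h_k(U)}\,\mathcal T_{\rm iDCI}(P_k^0)$ with $P_0^0=\Pin$. Suppose that each projection has a density $\exp\sum_ia_i(\phi_i)$ with $a_i\in L^1(P_{{\rm obs},i})$. This is the product form on which the proof of \cite[Theorem 3.5]{BJS26} rests. Such factors change $\KL(\cdot\|P_k^0)$ on $\p$ only by constants, so $\mathcal T_{\rm iDCI}(P^0_k)=P_k$ and the two descriptions agree. We take \eqref{eq:iteration} as the definition because it requires neither the product form nor integrability of the weights. Discarding earlier marginal factors in this way is Dykstra's correction \cite{Dyk85}.

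\section{A Convergence Criterion for Approximate Transformations}\label{sec:criterion}

We measure progress by the gaps
\[
L_Q(H)=J_H(Q)-J_H(P[H]),\qquad L(H)=L_{\PD}(H),
\]
where $Q\in\p$. The first lemma shows that $L$ bounds the error and that it decreases by an explicit amount.

\begin{lemma}[Basic inequalities]\label{lem:basic}
Let $H$ and $h$ be admissible.
\begin{enumerate}
\item[(a)] If $\K\subset\p$ is convex, TV-closed and contains $\PD$, then $J_H$ has a unique minimizer $P_*$ on $\K$, and $J_H(Q)\ge J_H(P_*)+\KL(Q\|P_*)$ for $Q\in\K$. In particular, $\KL(Q\|P[H])\le L_Q(H)$ for $Q\in\p$, and $L(H)<\infty$.
\item[(b)] $L(H+h)\le L(H)-g$, where $g=\int h\,d\Cobs-\log\int e^h\,dC[H]$ is called the \emph{gain}.
\item[(c)] If $H$ and $G$ are dominated, then $L(H)\le L(G)+\int(H-G)\,d(C[H]-\Cobs)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose an additive $A\ge H$ and let $dR=Z^{-1}e^{(H-A)(U)}d\Pin$. The normalizing constant satisfies $0<Z\le1$, because $H(U)$ is finite $\PD$-almost everywhere and $\PD\ll\Pin$. On $\p$ we have $\KL(\cdot\|R)=J_H+\int A\,d\Cobs+\log Z$, which is finite at $\PD$. Now apply \eqref{eq:csiszar}.

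(b) Let $P'=P[H+h]$. Since $J_{H+h}(P')<\infty$, both $H$ and $h$ are $C_{P'}$-integrable. By (a) and the Gibbs inequality,
\[
J_{H+h}(P')\ge J_H(P[H])+\KL(P'\|P[H])-\int h\,dC_{P'}\ge J_H(P[H])-\log\int e^h\,dC[H].
\]
Subtract this from $J_{H+h}(\PD)=J_H(\PD)-\int h\,d\Cobs$.

(c) This is a rearrangement of $L(G)\ge J_G(\PD)-J_G(P[H])$.
\end{proof}

Nonnegative gains are therefore summable. By itself this only shows that the features of $C_k$ seen by the model converge. The next result supplies convergence of the measures.

\begin{proposition}[Convergence criterion]\label{prop:criterion}
Let $\K\subset\p$ be convex and TV-closed with $\PD\in\K$. Suppose $H_k=A_k+r_k$, where $A_k$ is admissible, $r_k$ and $r$ are dominated, and $\int|r_k-r|\,dC\to0$ uniformly over copulas $C$. Assume that
\begin{enumerate}
\item[(i)] $L(H_k)$ is nonincreasing;
\item[(ii)] $\int A_k\,dC_Q=\int A_k\,d\Cobs$ for all $k$ and all $Q\in\K$;
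\item[(iii)] $\liminf_k\int A_k\,d(C_k-\Cobs)\le0$;
\item[(iv)] every setwise limit of a subsequence of $(P_k)$ lies in $\K$.
\end{enumerate}
Then the minimizer $P_*$ of $J_r$ on $\K$ satisfies $\KL(P_*\|P_k)\le L_{P_*}(H_k)\to0$.
\end{proposition}

\begin{proof}
By (ii), $L_{P_*}(H_k)-L(H_k)=J_{r_k}(P_*)-J_{r_k}(\PD)$, which converges. By (i), $L_{P_*}(H_k)$ therefore has a finite limit $\ell\ge0$. Using (ii) again,
\[
L_{P_*}(H_k)=J_r(P_*)-J_r(P_k)+\int A_k\,d(C_k-\Cobs)+o(1).
\]
Hence (iii) gives $\liminf_kJ_r(P_k)\le J_r(P_*)-\ell$. Along a subsequence attaining this lower limit, $\KL(P_k\|\Pin)$ is bounded, so the densities $dP_k/d\Pin$ are uniformly integrable. By the Dunford--Pettis theorem, a further subsequence converges setwise to some $Q$, and $Q\in\K$ by (iv). Lower semicontinuity gives $J_r(Q)\le J_r(P_*)-\ell$. Since $P_*$ minimizes $J_r$ on $\K$, we conclude that $\ell=0$.
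\end{proof}

\section{Recovery of the DCI Solution from Coarse Copula Models}\label{sec:coarse}

\subsection{Coarse Models and Their Ratios}

A \emph{coarse model} is a $\sigma$-algebra $\G$ of Borel subsets of $[0,1]^d$, and fitting it to a copula means restricting the copula to $\G$. The main example is the $\sigma$-algebra generated by a rectangular grid. The maximum likelihood checkerboard density for a copula $C$ equals $C(A)/|A|$ on each cell $A$, so the ratio of the fitted densities is $\Cobs(A)/C_k(A)$. Another example is $\G=\sigma(u_i,u_j)$, which retains one pair copula. A family $\fam$ of coarse models is \emph{separating} if two copulas that agree on every $\G\in\fam$ are equal.

Let $C,C'$ be probability measures whose restrictions to $\G$ have densities $p,q$ with respect to a measure $\nu$ on $\G$. Define the Hellinger distances
\[
\He_\G(C,C')=\Big(\int(\sqrt p-\sqrt q)^2d\nu\Big)^{1/2},\qquad \He_\fam=\sup_{\G\in\fam}\He_\G .
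\]
Recall that $|C(A)-C'(A)|\le\He_\G(C,C')$ for $A\in\G$. The \emph{ratio of $C$ to $C'$ on $\G$, clipped at $M$,} is
\[
w=\min\{M,\max\{1/M,p/q\}\},\qquad\text{with } 0/0=1.
\]
We allow $M=\infty$, meaning no clipping, when $\G$ is finite and $C\ll C'$ on $\G$.

The following estimate controls the integral of an old correction against a later iterate.

\begin{lemma}[Estimates for one correction]\label{lem:ratio}
Let $M\ge6$, $h=\log w$, $b=2+\sup h^+$, and $\gamma=\int h\,dC+1-\int w\,dC'$. With $\psi(x)=e^{-x}-1+x$,
\begin{equation}\label{eq:gamma}
\gamma\ge\tfrac12\He_\G(C,C')^2,\qquad \gamma\ge\int\psi(h)\,dC .
\end{equation}
If $S$ is a probability measure with $h\in L^1(S)$, and $\eta=\He_\G(S,C)$, then
\begin{equation}\label{eq:cross}
\int h\,d(S-C)\le b\eta^2+2\eta\sqrt{b\gamma}.
\end{equation}
If $M=6$, then also $|\int h\,d(S-C)|\le\gamma/2+10\eta^2$.
\end{lemma}

\begin{proof}
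We have $\gamma=\int f\,d\nu$ with $f=p\log w-(w-1)q$ and $0\log0=0$. Where $w=p/q$, the inequality $\log x\ge2(1-x^{-1/2})$ gives $f\ge(\sqrt p-\sqrt q)^2$. Where $p>Mq$, we have $f\ge p(\log M-1+1/M)\ge p/2$. Where $q>Mp$, we have $f\ge q(1-(1+\log M)/M)\ge q/2$. Since $(\sqrt p-\sqrt q)^2\le\max\{p,q\}$, the first bound in \eqref{eq:gamma} follows. On $\{p>0\}$,
\[
f=p\,\psi(h)+(w-1)(p/w-q),
\]
and the last term is nonnegative because $w$ lies between $1$ and $p/q$. As $f\ge0$ everywhere, the second bound follows.

Next, $x^2\le(2+x^+)\psi(x)$ for real $x$. For $x\le0$ this is Taylor's inequality. For $x\ge0$ the difference of the two sides is $(2+x)e^{-x}-2+x$, which vanishes at $0$ and is nondecreasing. Thus $\int h^2\,dC\le b\gamma$. We may enlarge $\nu$ so that $S$ has a density $s$ on $\G$. The set $\{h=-\infty\}$ is null for $C$ and $S$, and off this set
\[
h\,(s-p)=h\,(\sqrt s-\sqrt p)^2+2h\sqrt p\,(\sqrt s-\sqrt p).
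\]
The Cauchy--Schwarz inequality gives \eqref{eq:cross}. If $M=6$, then $|h|\le2$ and $b\le4$. The same identity then bounds the absolute value of the integral by $2\eta^2+4\eta\sqrt\gamma\le\gamma/2+10\eta^2$.
\end{proof}

\subsection{Exact Recovery}

Let $\fam_0\subset\fam_1\subset\cdots$ be nonempty families of coarse models with union $\fam$, and fix $\tau\in(0,1]$. At stage $k$ of \eqref{eq:iteration}, select $\G_k\in\fam_k$ such that
\begin{equation}\label{eq:greedy}
\He_{\G_k}(\Cobs,C_k)\ge\tau\,\He_{\fam_k}(\Cobs,C_k).
\end{equation}
This is always possible if $\tau<1$. Let $e^{h_k}$ be the ratio of $\Cobs$ to $C_k$ on $\G_k$, clipped at $M_k$. We impose one of two safeguards, with a fixed $a>0$.
\begin{enumerate}
\item[(S1)] For all $k$, $6\le M_k\le(k+6)^a$.
\item[(S2)] For all $k$, $M_k=\infty$, and $\G_k$ is generated by a finite partition in which every cell has $\Cobs$-mass zero or at least $a/(k+1)$.
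\end{enumerate}
Lemma~\ref{lem:basic}(a) gives $\Cobs\ll C_k$. In both cases $h_k$ is therefore well defined and admissible.

\begin{theorem}[Inexact copula transformations recover the DCI solution]\label{thm:main}
Suppose that \eqref{eq:greedy} and one of (S1), (S2) hold. Let $P_\fam$ be the $I$-projection of $\Pin$ onto
\[
\p_\fam=\{P\in\p: C_P=\Cobs\text{ on every }\G\in\fam\}.
\]
Then $\KL(P_\fam\|P_k)\to0$. If $\fam$ is separating, then
\[
\KL(\PD\|P_k)\le L(H_k)\longrightarrow0,
\]
and in particular $P_k\to\PD$ in total variation. If $\fam$ is not separating, there is a problem satisfying the predictability assumption for which $P_k=P^\infty\ne\PD$ for all $k$.
\end{theorem}

The fitted densities are not required to approach the true copula densities, and the sums $H_k$ are not required to converge or to stay bounded.

\begin{proof}
Let $\eta_k=\He_{\fam_k}(\Cobs,C_k)$, and let $\gamma_k,b_k$ be the quantities of Lemma~\ref{lem:ratio} for $h_k$. Since $-\log x\ge1-x$, the gain at stage $k$ is at least $\gamma_k$. By Lemma~\ref{lem:basic}(b), \eqref{eq:gamma} and \eqref{eq:greedy}, the sequence $L(H_k)$ is nonincreasing and
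\begin{equation}\label{eq:summable}
\frac{\tau^2}{2}\sum_k\eta_k^2\le\sum_k\gamma_k\le L(0)<\infty .
\end{equation}
We apply Proposition~\ref{prop:criterion} with $\K=\p_\fam$, $A_k=H_k$ and $r_k=r=0$. Condition (i) has just been shown. Condition (ii) holds because $h_j$ is $\G_j$-measurable. Since $\eta_k\to0$ and the families increase, $C_k(A)\to\Cobs(A)$ whenever $A\in\G\in\fam$, which gives (iv).

For (iii), put $B_n=\sum_{j<n}b_j$. Under (S1), $B_n\le n(2+a\log(n+6))$. Under (S2), consider a cell of $\G_j$ with positive observed mass. By \eqref{eq:gamma} and $\psi(x)\ge x-1$, we have $h_j\le1+(j+1)\gamma_j/a$ on that cell. On the remaining cells $h_j\le0$. Hence $B_n\le n(3+L(0)/a)$. In both cases $\sum_n1/B_n=\infty$, and \eqref{eq:summable} forces
\[
\liminf_nB_n\eta_n^2=0 .
\]
For $j<n$ we have $\G_j\in\fam_n$. Also $h_j\in L^1(C_n)$, because $J_{H_n}(P_n)<\infty$ and each correction is bounded above. Summing \eqref{eq:cross} with $S=C_n$ and using the Cauchy--Schwarz inequality yields
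\[
\int H_n\,d(C_n-\Cobs)\le B_n\eta_n^2+2\eta_n\sum_{j<n}\sqrt{b_j\gamma_j}
\le B_n\eta_n^2+2\sqrt{L(0)B_n\eta_n^2}.
\]
This proves (iii), so $\KL(P_\fam\|P_k)\le L_{P_\fam}(H_k)\to0$.

If $\fam$ is separating, then $\p_\fam=\widetilde\p$ by \eqref{eq:sklar}, and $P_\fam=\PD$. Otherwise, let $C\ne C'$ be copulas that agree on every model. Take $\Lambda=[0,1]^d$, $\phi$ the identity, $\Pobs=C$ and $\Pin=(C+C')/2$. Then $\Pobs\le2\Ppred$ and $P^\infty=\Pin$. Every ratio equals one, while $\PD=C$.
\end{proof}

For a \emph{knot} $v\in[0,1]^d$, let $\G_v$ be generated by the at most $2^d$ cells obtained by splitting axis $i$ into $[0,v_i)$ and $[v_i,1]$. When $d=2$, the corresponding checkerboard copulas have three parameters: the two coordinates of the knot and one cell probability.

\begin{corollary}[Two cells per axis suffice]\label{cor:checker}
Let $\fam_k$ consist of those $\G_v$ whose cells have observed mass zero or at least $1/(k+1)$. Select the knot by \eqref{eq:greedy}, and let $e^{h_k}$ be the plain ratio of the two fitted checkerboard densities. Then $\KL(\PD\|P_k)\to0$.
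\end{corollary}

\begin{proof}
The families contain the trivial model given by $v=0$, they increase, and they satisfy (S2). Each $\G_v$ eventually belongs to $\fam_k$. The union is separating because the boxes $\prod_i[v_i,1]$ form a $\pi$-system that generates the Borel sets.
\end{proof}

Theorem~\ref{thm:main} also covers refinement without any search. If $\G_0\subset\G_1\subset\cdots$ generate the Borel sets and $\fam_k=\{\G_0,\dots,\G_k\}$, then \eqref{eq:greedy} holds automatically by data processing.

\subsection{Rates and Estimated Observed Copulas}

We now fix one family $\fam$ and suppose that only a probability measure $\widehat C$ with $\He_\fam(\widehat C,\Cobs)\le\delta$ is available. To obtain a rate, we shrink the accumulated weight before each correction, as in the relaxed greedy algorithms of \cite{Jon92,Zha03,BCDD08}. Set $H_0=0$ and
\begin{equation}\label{eq:relaxed}
\alpha_k=\frac2{k+2},\qquad H_k'=(1-\alpha_k)H_k,\qquad H_{k+1}=H_k'+h_k .
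\end{equation}
Here $e^{h_k}$ is the ratio of $\widehat C$ to $C_k'=C[H_k']$, clipped at $6$, on a model $\G_k\in\fam$ with $\He_{\G_k}(\widehat C,C'_k)\ge\tau\He_\fam(\widehat C,C'_k)$.

For dominated $G$, let $V(G)$ be the least constant $V\ge0$ such that
\[
\Big|\int G\,d(C-\Cobs)\Big|\le V\,\He_\fam(C,\Cobs)\quad\text{for all copulas }C,
\]
with $V(G)=\infty$ if there is none. If $G$ is a finite sum of bounded functions, each measurable for some model in $\fam$, then $V(G)$ is at most the sum of their oscillations.

\begin{theorem}[Oracle inequality]\label{thm:rate}
For the iteration \eqref{eq:relaxed}, every $k\ge1$, and every dominated $G$ with $V(G)<\infty$,
\begin{equation}\label{eq:oracle}
\KL(\PD\|P[H_k])\le L(G)+\frac{4V(G)^2}{\tau^2(k+1)}+V(G)\,\delta+10k\delta^2 .
\end{equation}
If $\fam$ is separating, the left side tends to zero whenever $k\to\infty$ and $k\delta^2\to0$.
\end{theorem}

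\begin{proof}
Write $V=V(G)$ and $\eta=\He_\fam(\widehat C,C_k')$. Lemma~\ref{lem:basic}(c), applied twice at $H_k'$, gives
\begin{align*}
L(H_k')&\le L(H_k)-\alpha_k\int H_k\,d(C_k'-\Cobs),\\
L(H_k')&\le L(G)+\int\big((1-\alpha_k)H_k-G\big)\,d(C_k'-\Cobs).
\end{align*}
Averaging with weights $1-\alpha_k$ and $\alpha_k$ cancels the integrals of $H_k$. Since $\He_\fam(C_k',\Cobs)\le\eta+\delta$,
\[
L(H_k')\le(1-\alpha_k)L(H_k)+\alpha_kL(G)+\alpha_kV(\eta+\delta).
\]
Apply Lemma~\ref{lem:ratio} with $C=\widehat C$, $C'=C_k'$ and $S=\Cobs$. The gain of $h_k$ is at least
\[
\gamma+\int h_k\,d(\Cobs-\widehat C)\ge\gamma/2-10\delta^2\ge\tau^2\eta^2/4-10\delta^2 .
\]
Moreover $\alpha_kV\eta-\tau^2\eta^2/4\le\alpha_k^2V^2/\tau^2$. Thus $e_k=L(H_k)-L(G)$ satisfies
\[
e_{k+1}\le(1-\alpha_k)e_k+\alpha_k^2V^2/\tau^2+\alpha_kV\delta+10\delta^2 .
\]
Multiplying by $(k+1)(k+2)$ and summing over the first $n$ stages gives
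\[
n(n+1)e_n\le 4nV^2/\tau^2+n(n+1)V\delta+\tfrac{10}3n(n+1)(n+2)\delta^2 .
\]
Together with Lemma~\ref{lem:basic}(a), this proves \eqref{eq:oracle}. If $\fam$ is separating, then Theorem~\ref{thm:main} with $\fam_k=\fam$ and $M_k=6$ produces bounded functions $G$ with $V(G)<\infty$ and $L(G)$ arbitrarily small. The last assertion follows.
\end{proof}

\begin{corollary}[Recovery from samples]\label{cor:samples}
Let $\fam=\{\G_v:v\in[0,1]^d\}$, and let $\widehat C$ be the empirical measure of $U_{\rm obs}(Y_1),\dots,U_{\rm obs}(Y_N)$, where $N\ge2$ and the $Y_j$ are independent with law $\Pobs$. Let $\widehat P_N=P[H_k]$ be the result of $k=\lceil\sqrt{N/\log N}\,\rceil$ stages of \eqref{eq:relaxed}. Then $\KL(\PD\|\widehat P_N)\to0$ almost surely. Suppose further that
\[
\log\frac{d\Pobs}{d\Ppred}(y)=\sum_ia_i(y_i)+\mu\big([0,U_{\rm obs}(y)]\big),
\]
where $a_i\in L^1(P_{{\rm obs},i})$ and $\mu$ is a signed measure on $[0,1]^d$ of finite total variation $V$. Then, with probability at least $1-N^{-2}$,
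\[
\KL(\PD\|\widehat P_N)\le K_{d,\tau}(1+V^2)\sqrt{(\log N)/N}.
\]
\end{corollary}

\begin{proof}
We use the relative deviation bounds of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL05}. If a class of sets induces at most $s$ subsets on any $2N$ points, then with probability at least $1-\epsilon$ each of its members satisfies
\[
|\widehat C(A)-\Cobs(A)|^2\le4\max\{\widehat C(A),\Cobs(A)\}\,\frac{\log(8s/\epsilon)}N .
\]
For the cells of the models $\G_v$ we may take $s=(4N+2)^d$. Put $\epsilon=N^{-2}$, use $(\sqrt x-\sqrt y)^2\le(x-y)^2/\max\{x,y\}$, and sum over the cells of a model. This shows that $\delta^2=2^{d+2}\log(8sN^2)/N$ is a valid choice with probability at least $1-N^{-2}$. Theorem~\ref{thm:rate} and the Borel--Cantelli lemma give almost sure convergence.

For the rate, take $G(u)=\mu([0,u])$. On $\p$, the functional $J_G$ differs from $\KL(\cdot\|\PD)$ by a constant, so $L(G)=0$. Fubini's theorem gives $\int G\,d(C-\Cobs)=\int(C-\Cobs)([v,1])\,d\mu(v)$, so $V(G)\le V$. Now apply \eqref{eq:oracle}.
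\end{proof}

The exponent in this rate does not depend on $d$. The regularity condition concerns only the non-additive part of the log-ratio, so neither copula needs to be smooth.

\section{Convergence with Parametric Copula Models}\label{sec:param}

\subsection{Regular Models}

Let $\{c_\theta\}_{\theta\in\Theta}$ be copula densities that are positive on $(0,1)^d$, where $\Theta\subset\R^m$ is compact and convex. Write $\ell_\theta=\log c_\theta$, and define the additive function $\omega(u)=1-\sum_i\log(u_i(1-u_i))$. Its integral against any copula is $1+2d$. We call the model \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] The map $\theta\mapsto\ell_\theta(u)$ is twice continuously differentiable, and its first and second derivatives are bounded in norm by $K\omega(u)$.
\item[(R2)] There are $\kappa>0$ and an interior point $\theta_*$ of $\Theta$ such that $\int(\ell_{\theta_*}-\ell_\theta)\,d\Cobs\ge\kappa|\theta-\theta_*|^2$ for all $\theta\in\Theta$.
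\end{enumerate}
A \emph{fit} of a copula $C$ is any maximizer of $\theta\mapsto\int(\ell_\theta-\ell_{\theta_*})\,dC$. Condition (R2) says that the observed fit is unique, interior and nondegenerate. Condition (R1) holds, for instance, for Gaussian copulas with uniformly nonsingular correlation matrices, and for mixtures of finitely many fixed positive copula densities with weights bounded away from zero.

With $\theta_k$ a fit of $C_k$, we run \eqref{eq:iteration} with
\begin{equation}\label{eq:damped}
e^{h_k}=(c_{\theta_*}/c_{\theta_k})^t,\qquad 0<t\le1 .
\end{equation}
The undamped choice $t=1$ is the update in \cite[Algorithm 2]{BJS26}.

\begin{theorem}[Convergence for regular models]\label{thm:param}
For a regular model there is $t_0>0$, depending only on $d$, $K$, $\kappa$ and the diameter of $\Theta$, with the following property. For every $t\le t_0$ there is $P_*\in\p$ such that $\KL(P_*\|P_k)\to0$. The parameter $\theta_*$ is a fit of $C_{P_*}$, and
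\[
\KL(\PD\|P_*)\le L(0)-\frac{t\kappa}2\sum_k|\theta_k-\theta_*|^2 .
\]
If $\{c_\theta\}$ is a convex set of functions, one may take $t_0=1$.
\end{theorem}

Neither $\Cobs$ nor any $C_k$ has to belong to the model, and $t_0$ does not depend on $\Pin$.

\begin{proof}
Write $\Delta_k=\theta_k-\theta_*$. We first show that the gain satisfies
\begin{equation}\label{eq:paramgain}
g_k\ge\tfrac12t\kappa|\Delta_k|^2 .
\end{equation}
By (R2), $\int h_k\,d\Cobs\ge t\kappa|\Delta_k|^2$. Since $\theta_k$ is a fit, $\int h_k\,dC_k\le0$. By (R1), $|h_k|\le tK|\Delta_k|\omega$. Now $\omega$ is the average of the $d$ functions $1-d\log(u_i(1-u_i))$. Jensen's inequality therefore shows that
\[
\Omega=\sup_C\int\omega^2e^{\omega/(2d)}dC<\infty,
\]
where the supremum is over copulas. If $tK\operatorname{diam}\Theta\le1/(2d)$, then $e^x\le1+x+\frac12x^2e^{|x|}$ gives
\[
\log\int e^{h_k}dC_k\le\tfrac12t^2K^2\Omega|\Delta_k|^2 .
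\]
This proves \eqref{eq:paramgain} if also $t\le\kappa/(K^2\Omega)$.

For a convex model we use instead the optimality condition familiar from mixture estimation \cite{LB00}. With $w=c_{\theta_*}/c_{\theta_k}$, convexity gives $\epsilon^{-1}\int\log(1-\epsilon+\epsilon w)\,dC_k\le0$ for $0<\epsilon\le1/2$. The functions $\epsilon^{-1}\log(1-\epsilon+\epsilon w)$ are at least $-2$, so Fatou's lemma yields $\int w\,dC_k\le1$. Hence $\int w^t\,dC_k\le1$, and \eqref{eq:paramgain} holds for all $t\le1$.

By Lemma~\ref{lem:basic}(b), $L(H_k)$ is nonincreasing and $\sum_k|\Delta_k|^2<\infty$. Let $s=\nabla_\theta\ell_{\theta_*}$, so that $\int s\,d\Cobs=0$. Taylor's theorem gives $h_j=-t\Delta_j\cdot s+\rho_j$ with $|\rho_j|\le K|\Delta_j|^2\omega$. We apply Proposition~\ref{prop:criterion} with
\[
A_k=-t\sum_{j<k}\Delta_j\cdot s,\qquad r_k=\sum_{j<k}\rho_j,\qquad r=\sum_{j\ge0}\rho_j,\qquad
\K=\Big\{P\in\p:\int s\,dC_P=0\Big\}.
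\]
The set $\K$ is closed because $s$ is dominated. The requirements on $r_k$ and conditions (i) and (ii) are immediate. For large $k$, the fit $\theta_k$ is interior, so $\int\nabla_\theta\ell_{\theta_k}\,dC_k=0$ and
\[
\Big|\int s\,dC_k\Big|\le(1+2d)K|\Delta_k| .
\]
This gives (iv). It also gives $\int A_k\,d(C_k-\Cobs)=O(\sqrt k\,|\Delta_k|)$ by the Cauchy--Schwarz inequality. Square summability implies $\liminf_k\sqrt k\,|\Delta_k|=0$, so (iii) holds.

Thus $\KL(P_*\|P_k)\to0$, where $P_*$ minimizes $J_r$ on $\K$. Passing to the limit in $\int(\ell_{\theta_k}-\ell_\theta)\,dC_k\ge0$ shows that $\theta_*$ is a fit of $C_{P_*}$. Finally, lower semicontinuity gives $\KL(\PD\|P_*)\le\lim_kL(H_k)$, and \eqref{eq:paramgain} yields the stated bound.
\end{proof}

\subsection{Gaussian Copulas}

For Gaussian copulas we can identify the limit. Let $\zeta$ be the standard normal quantile function, extended with period one. For a \emph{shift} $a\in[0,1)^d$, put
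\[
z^a(u)=(\zeta(u_i+a_i))_{i\le d},\qquad R_a(C)=\int z^a(z^a)^{\mathsf T}dC,\qquad
\ell^a_R=-\tfrac12\log\det R-\tfrac12(z^a)^{\mathsf T}(R^{-1}-I)z^a .
\]
Thus $\ell_R^0$ is the Gaussian copula log-density, and $R_0(C)$ is the correlation matrix of the normal scores. We identify a correlation matrix with the vector of its entries above the diagonal.

Fix a nonempty set $\mathcal A$ of shifts. At stage $k$, select $a=a_k\in\mathcal A$ such that $|R_a(C_k)-R_a(\Cobs)|$ is at least $\tau$ times its supremum over $\mathcal A$, and use
\begin{equation}\label{eq:gauss}
h_k=t\big(\ell^a_{R_a(\Cobs)}-\ell^a_{R_a(C_k)}\big).
\end{equation}
For $\mathcal A=\{0\}$, this is the Gaussian copula iteration of \cite{BJS26} with normal-score correlations and damping $t$.

\begin{theorem}[Gaussian copula transformations]\label{thm:gauss}
Suppose that $\Cobs$ has a Lebesgue density. There is $t_0>0$ such that, for $0<t\le t_0$, the iteration \eqref{eq:gauss} is well defined and $\KL(P_*\|P_k)\to0$, where $P_*$ is the $I$-projection of $\Pin$ onto
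\[
\K=\{P\in\p:R_a(C_P)=R_a(\Cobs)\text{ for all }a\in\mathcal A\}.
\]
\begin{enumerate}
\item[(a)] If $\mathcal A=[0,1)^d$, then $\K$ consists of the measures in $\p$ that reproduce all bivariate marginals of $\Cobs$. In particular, $P_*=\PD$ when $d=2$.
\item[(b)] If $\mathcal A=\{0\}$, then $\KL(P_*\|P_k)=O(q^k)$ for some $q<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the fitted matrices stay nonsingular.} Each $R_a(\Cobs)$ is nonsingular because $\Cobs$ has a density. It depends continuously on $a$ in the torus, since translation is continuous in $L^2$. Hence $R_a(\Cobs)\succeq\lambda I$ for some $\lambda>0$ and all $a$.

For a unit vector $v$, let $X=(v\cdot z^a)^2$ and $E=\{X\ge\lambda/2\}$. Since $\int X\,d\Cobs\ge\lambda$ and $\int X^2d\Cobs\le3d^2$, the Cauchy--Schwarz inequality gives $\Cobs(E)\ge p_0:=\lambda^2/(12d^2)$. Suppose $L(H_k)\le L(0)$. Lemma~\ref{lem:basic}(a) and data processing give $L(0)\ge p_0\log(1/C_k(E))-\log2$. Therefore
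\[
R_a(C_k)\succeq\epsilon I,\qquad \epsilon=\tfrac12\lambda\exp\big(-(L(0)+\log2)/p_0\big)<\lambda .
\]

\emph{Step 2: convergence.} Let $\Theta$ be the set of correlation matrices $R\succeq\epsilon I$. The unshifted model satisfies (R1) on $\Theta$, because $|z^0|^2\le2\omega$. If $R$ and $R'=R_0(C)$ lie in $\Theta$, and $x_i\le d/\epsilon$ are the eigenvalues of $R^{-1/2}R'R^{-1/2}$, then
\[
\int(\ell^0_{R'}-\ell^0_R)\,dC=\frac12\sum_i(x_i-1-\log x_i)\ge\frac{\epsilon}{4d}\sum_i(x_i-1)^2\ge\kappa|R-R'|^2,\qquad\kappa=\frac{\epsilon}{4d^3}.
\]
So $R_0(C)$ is the fit of $C$, and (R2) holds. A cyclic shift maps copulas to copulas. Hence \eqref{eq:paramgain} applies in the shifted coordinates with one $t_0$ for all $a$. With $\eta_k=\sup_{a\in\mathcal A}|R_a(C_k)-R_a(\Cobs)|$, we obtain
\begin{equation}\label{eq:gaussdescent}
L(H_{k+1})\le L(H_k)-\tfrac12t\kappa\tau^2\eta_k^2 .
\end{equation}
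By induction this holds for all $k$, and $\sum_k\eta_k^2<\infty$.

Up to a constant, $h_j$ is a quadratic form in $z^{a_j}$ with coefficients $O(\eta_j)$, because inversion is Lipschitz on $\Theta$. Consequently
\[
\int H_n\,d(C_n-\Cobs)=O\Big(\eta_n\sum_{j<n}\eta_j\Big)=O(\sqrt n\,\eta_n),
\]
and $\liminf_n\sqrt n\,\eta_n=0$. Proposition~\ref{prop:criterion} applies with $A_k=H_k$ and $r_k=r=0$, and gives $L_{P_*}(H_k)\to0$.

\emph{Step 3: proof of (a).} Let $P\in\K$, and regard a bivariate marginal $\mu$ of $C_P-\Cobs$ as a signed measure on the two-dimensional torus. Then $\int\zeta(u_1+a_1)\zeta(u_2+a_2)\,d\mu=0$ for all $(a_1,a_2)$. Taking Fourier coefficients in $(a_1,a_2)$ gives $\hat\zeta(m)\hat\zeta(n)\hat\mu(-m,-n)=0$. Since $\zeta$ is strictly increasing on $(0,1)$, comparing the two halves of each period of the sine shows that $\int_0^1\zeta(u)\sin(2\pi nu)\,du<0$ for $n\ge1$. Thus $\hat\zeta(n)\ne0$ for $n\ne0$. The coefficients $\hat\mu(m,0)$ and $\hat\mu(0,n)$ vanish because copulas have uniform marginals. Hence $\mu=0$. The converse inclusion is clear, and \eqref{eq:sklar} gives the assertion for $d=2$.

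\emph{Step 4: proof of (b).} Write $z=z^0$ and $S=(z_iz_j)_{i<j}$. Then $H_k$ is $\beta_k\cdot S$ plus an additive function, for some vector $\beta_k$. The function $f(\beta)=L_{P_*}(\beta\cdot S)$ is Lipschitz and differs from $L(\beta\cdot S)$ by a constant. By Step 2, $f(\beta_k)\to0$.

Since $\Cobs\ll C_{P_*}$, the law $\mu_*$ of $z$ under $C_{P_*}$ is not singular with respect to Lebesgue measure. It therefore dominates a positive multiple of Lebesgue measure on some bounded set $E'$ of positive volume. Fix $i<j$. For small $\sigma>0$, the set
\[
B=E'\cap(E'-\sigma e_i)\cap(E'-\sigma e_j)\cap(E'-\sigma e_i-\sigma e_j)
\]
has positive volume. The signed measure with Lebesgue density
\[
\big(1_B-1_{B+\sigma e_i}-1_{B+\sigma e_j}+1_{B+\sigma e_i+\sigma e_j}\big)\big/\big(\sigma^2|B|\big)
\]
has a bounded density $\chi_{ij}$ with respect to $\mu_*$. Integration against it averages a mixed difference quotient. It thus gives $1$ on $z_iz_j$, and $0$ on the other entries of $S$ and on functions of one coordinate.

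For small vectors $x$, the measure $dQ_x=(1+x\cdot\chi(z(U)))\,dP_*$ therefore lies in $\p$, and $\int S\,d(C_{Q_x}-C_{P_*})=x$. Also $\KL(Q_x\|P_*)\le\int(x\cdot\chi)^2d\mu_*\le K'|x|^2$ for a constant $K'$. With $\beta_*=\int\chi(z(U))\log(dP_*/d\Pin)\,dP_*$, we have
\[
\KL(Q_x\|\Pin)=\KL(Q_x\|P_*)+\KL(P_*\|\Pin)+\beta_*\cdot x .
\]
It follows that, for all $\beta$ and all $x$ in a fixed neighborhood of zero,
\[
f(\beta)\ge J_{\beta\cdot S}(P_*)-J_{\beta\cdot S}(Q_x)\ge(\beta-\beta_*)\cdot x-K'|x|^2 .
\]
Hence $\beta_k\to\beta_*$, $f(\beta_*)=0$, and $|\beta_k-\beta_*|^2\le4K'f(\beta_k)$ for large $k$. Lemma~\ref{lem:basic}(c) gives $f(\beta_k)\le|\beta_k-\beta_*|\eta_k$, so $f(\beta_k)\le4K'\eta_k^2$ for large $k$. By \eqref{eq:gaussdescent}, $f(\beta_k)$ decays geometrically, and it bounds $\KL(P_*\|P_k)$.
\end{proof}

\section{Analytical Examples}\label{sec:examples}

The first example shows that damping cannot be omitted from Theorem~\ref{thm:gauss}. The second shows that the order $1/k$ in Theorem~\ref{thm:rate} is attained.

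\subsection{Oscillation of the Undamped Gaussian Iteration}

Let $\Lambda=\R^2$ and let $\phi$ be the identity. Let $\Pobs$ be the equal mixture of the two standard bivariate normal laws with correlations $r$ and $-r$, where $1/2<r^2<1$. Its marginals are standard normal, so the normal scores are the coordinates themselves. For $0<\beta_0<1/4$, define
\[
d\Pin\propto\exp\big(\tfrac12\beta_0(y_1+y_2)^2\big)\,d\Pobs .
\]
All densities are smooth and positive, the predictability assumption holds, and $\PD=\Pobs$. On $\p$,
\begin{equation}\label{eq:exampleKL}
\KL(P\|\Pin)=\KL(P\|\Pobs)-\beta_0\int y_1y_2\,dP+{\rm const}.
\end{equation}
By Theorem~\ref{thm:gauss}(b), the sufficiently damped iteration with $\mathcal A=\{0\}$ converges geometrically to $\PD$.

\begin{theorem}[A cycle of period two]\label{thm:cycle}
There are distinct measures $P_+$ and $P_-$, both different from $\PD$, and arbitrarily small $\beta_0>0$, such that the iteration \eqref{eq:gauss} with $\mathcal A=\{0\}$ and $t=1$ satisfies $P_{2k}\to P_+$ and $P_{2k+1}\to P_-$ in total variation. Moreover, $\KL(\PD\|P^\infty)\le\beta_0$.
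\end{theorem}

\begin{proof}
Let $\mu_\beta$ maximize $\beta\int y_1y_2\,dP-\KL(P\|\Pobs)$ over $\p$. Denote the maximum by $\Psi(\beta)$ and the correlation of $\mu_\beta$ by $\rho(\beta)$. We have $|\rho|<1$ because $\mu_\beta$ has a density, and $\rho$ is odd by the symmetry $y_2\mapsto-y_2$. Adding two instances of Lemma~\ref{lem:basic}(a) gives
\[
\KL(\mu_\beta\|\mu_{\beta'})+\KL(\mu_{\beta'}\|\mu_\beta)\le(\beta-\beta')(\rho(\beta)-\rho(\beta')).
\]
Hence $\mu_\beta$ is TV-continuous in $\beta$, and $\rho$ is continuous. Since $\rho(\beta)$ is a subgradient of the convex function $\Psi$, we have $\Psi'=\rho$. The display also gives the last assertion, because $\mu_0=\PD$ and $\mu_{\beta_0}=P^\infty$.

The Gaussian copula log-density with correlation $\rho$ is $\rho y_1y_2/(1-\rho^2)$ plus an additive function, and the observed correlation is zero. By \eqref{eq:exampleKL}, $P_k=\mu_{\beta_k}$ with
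\[
\beta_{k+1}=-T(\beta_k),\qquad T(\beta)=\frac{\rho(\beta)}{1-\rho(\beta)^2}-\beta .
\]
As $T$ is odd, $\beta_k=(-1)^kT^k(\beta_0)$.

We first show that $T(\beta)>\beta$ for small $\beta>0$. Let $v=\int y_1^2y_2^2\,d\Pobs=1+2r^2>2$. The Gibbs inequality gives $\Psi(\beta)\le\log\int e^{\beta y_1y_2}d\Pobs=v\beta^2/2+O(\beta^3)$. The function $f=y_1y_21_{\{|y_1y_2|\le N\}}$ is odd in each variable, so $(1+\beta f)\Pobs\in\p$ for small $\beta$. This gives $\Psi(\beta)\ge\frac12\beta^2\int f^2d\Pobs+O(\beta^3)$. Since $N$ is arbitrary, $\Psi(\beta)\sim v\beta^2/2$. By convexity $\rho(\beta)\sim v\beta$, and so $T(\beta)\sim(v-1)\beta$ with $v-1>1$.

Next we show that $T$ has a positive fixed point. Otherwise $\rho/(1-\rho^2)>2\beta$ for all $\beta>0$, which implies $1-\rho<1/(4\beta)$ and $1-\rho^2<1/(2\beta)$. Integrating the first inequality gives
\[
\Psi(\beta)\ge\beta-\tfrac14\log\beta-O(1),\qquad\beta\to\infty .
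\]
On the other hand, $\Pobs$ has a bounded density, and the normal law maximizes differential entropy for a given covariance. Thus $\KL(\mu_\beta\|\Pobs)\ge-\frac12\log(1-\rho^2)-O(1)$. The second inequality then gives $\Psi(\beta)\le\beta-\frac12\log\beta+O(1)$, a contradiction.

Let $\bar\beta$ be the least positive fixed point, so that $T(\beta)>\beta$ on $(0,\bar\beta)$. If $T<\bar\beta$ on this interval, every orbit starting in it increases to $\bar\beta$. Otherwise, the intermediate value theorem gives $\bar\beta=x_0>x_1>\dots>0$ with $T(x_{n+1})=x_n$. The limit of $(x_n)$ is a fixed point below $\bar\beta$, hence zero. In either case there are arbitrarily small $\beta_0>0$ with $T^k(\beta_0)\to\bar\beta$. Take $P_\pm=\mu_{\pm\bar\beta}$, whose correlations $\pm\rho(\bar\beta)$ are nonzero.
\end{proof}

The example also applies to the iteration as written in \cite{BJS26}, unless that iteration stops at a weight that cannot be normalized. Indeed, suppose a reference measure $R$ on $\R^2$ is equivalent to the product $\Pi$ of the prescribed marginals and $\KL(\Pi\|R)<\infty$. Then its $I$-projection has the product form of Section~\ref{subsec:iteration} with integrable $a_i$; see \cite[Section 3]{Csi75} and \cite{RT93}. This condition holds here at every stage, by induction. The convergence hypothesis of \cite[Corollary 4.1]{BJS26} can therefore fail even when the iDCI solution is arbitrarily close to the DCI solution.

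\subsection{Optimality of the Order $1/k$}\label{subsec:sharp}

Fix $k\ge1$ and $b=1/(4k)$. Let $\Lambda=[0,1]^2$, let $\phi$ be the identity, and let $\Pobs$ be uniform. With $\varepsilon_i$ the Rademacher functions, put $\xi_i(u)=\varepsilon_i(u_1)\varepsilon_i(u_2)$ and
\[
G=b\sum_{i=1}^{2k}\xi_i,\qquad d\Pin\propto e^{-G}d\Pobs,\qquad \fam=\{\sigma(\xi_i):i\le2k\}.
\]
Then $L(G)=0$ and $V(G)\le4kb=1$. Under $\Pobs$, the vector $(\xi_i)$ consists of independent signs and is independent of each single coordinate. Every probability density that is a function of this vector is therefore a copula density, and $P[H]\propto e^H\Pin$ whenever $H$ is a function of it.

After $k$ corrections from $\fam$, however they are selected or weighted, at least $k$ of the signs remain untouched. Each contributes $\log\cosh b\ge b^2/3$ to the divergence, so
\[
\KL(\PD\|P[H_k])\ge\frac1{48k}.
\]
For $\delta=0$ and fixed $\tau$, the bound \eqref{eq:oracle} is thus optimal up to a constant factor over the class of all model families.

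\section{Conclusions and Future Work}\label{sec:conclusions}

The DCI solution can be recovered without ever forming an accurate copula density. Repeated corrections from a separating family of coarse models are enough, under a finite divergence assumption. For a fixed regular parametric model, CT+iDCI converges when the model is convex or the update is sufficiently damped, while the undamped Gaussian update can fail to converge.

Our analysis treats the observed marginals, the predicted probabilities and the projection $\mathcal T_{\rm iDCI}$ as exact. Accounting for a finite set of parameter samples and for finitely many iDCI epochs is a natural next step. Other open matters are the cost of selecting a model in high dimension, rates for the unrelaxed iteration of Theorem~\ref{thm:main}, and whether particular families such as checkerboards admit rates faster than $1/k$.

\end{document}
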